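# Distributed DPP Maximization via Greedy Coresets: The Exact Loss and the Cost of Repairing It

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) are a standard model for choosing diverse subsets, and their MAP problem asks for $k$ vectors of largest Gram determinant. When the data are spread over many machines, the usual practice is to run the greedy algorithm on each machine and keep only its picks. How much this loses has been unclear. Mahabadi et al. (ICML 2019) bounded the loss by roughly $9^{k^2}$. Gollapudi et al. (NeurIPS 2023) claimed $O(k)^{3k}$ and asked for the right exponent. In this paper, we show that the worst-case loss is $2^{k^2\pm O(k)}$, however many greedy picks are kept. In particular, the claimed bound is false. We then determine the cost of a repair: if each machine may add or exchange $q\le k$ points in any way, the best possible loss is $\exp(\Theta(k^2\log(q+2)/(q+1)))$. This is attained by greedily increasing the normalizing constant of the $k$-DPP, a rule that reaches the optimal loss $k^{k+o(k)}$ with $3k$ points and no exchanges. Finally, for the information gain of a Gaussian process, greedy coresets retain half of the optimum, up to an additive $O(k\log k)$, under every partition. The constant one half is tight.

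## 1 Introduction

Choosing a few diverse items from a large collection is a basic task in summarization [13], kernel approximation [19] and batched experimentation [12]. A common formulation represents items by vectors and scores a subset by its Gram determinant. The best subset of size $k$ is then the mode of a DPP. Finding it is NP-hard [5], and the method of choice is Greedy, which repeatedly takes the vector farthest from the span of those already taken.

Often the collection does not fit on one machine. Each machine then sends a small summary of its own part, and the problem is solved on the union of the summaries. A summary that works for every way of splitting the data is called a *composable coreset* [9]. The greedy picks are the natural candidate, and they are what the GreeDi protocol sends [19]. The difficulty is that a machine cannot tell which of its directions the other machines already cover. It must therefore represent all of its directions well, which is more than having a large determinant.

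### 1.1 Our Contributions

We determine the approximation factor of Greedy as a composable coreset. It lies between $2^{k^2-5k}$ and $2^{k^2+4k}$, for every number $s\ge k$ of greedy steps per machine [Theorem 3.1]. The upper bound improves the $(2k\cdot3^k)^{2k}$ of [15]. The lower bound contradicts the main theorem of [7] for all $k\ge21$. It also answers the question that closes that paper, on the best constant $A$ in a bound of the form $O(k)^{Ak}$: no such constant exists.

One might hope that a few corrections to the greedy output would suffice. We give matching upper and lower bounds, up to constants in the exponent, for every budget of $q\le k$ corrections [Theorem 3.2]. The lower bound holds for all deterministic rules, whatever their running time. It shows that a factor $k^{O(k)}$ requires $\Omega(k)$ corrections.

The upper bound comes from a rule that we call Sum-Greedy. It increases the sum of all $k\times k$ principal minors of the summary, which is the normalizing constant of a $k$-DPP. With $3k$ points it has factor $O(k\log k)^k$ [Theorem 3.3]. No summary of polynomial size does better than $k^{k-o(k)}$ [10].

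Lastly, we consider kernels of the form $I+\sigma^{-2}K$, whose log-determinants measure the information gain of a Gaussian process. Here the noise limits the damage. Greedy coresets keep half of the optimal information gain up to an additive $O(k\log k)$, and they can lose the other half [Theorem 3.4].

### 1.2 Related Work

On a single machine, Greedy approximates the largest determinant within $k^{O(k)}$ [5]. Nikolov [20] obtained $e^k$ by rounding a convex relaxation, and our upper bounds use his enclosing ellipsoid as a certificate.

Composable coresets for determinants were introduced by Indyk et al. [10]. They achieved the factor $\tilde O(k)^k$ with $O(k\log k)$ points by linear programming, and proved a nearly matching lower bound. Our second lower bound borrows their device of hiding one useful direction among several that look alike. Mahabadi et al. [15] analyzed the more practical algorithms, obtaining $O(k)^{2k}$ for local search and $C^{k^2}$ for Greedy. Extensions to other objectives and constraints appear in [1, 16]. In dimension $k$, local search also finds volumetric spanners of size $3k$ [3], which give the factor $O(k)^k$. The point of Theorem 3.3 is therefore that the optimal exponent is reached, in any dimension, by $3k$ greedy steps alone.

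Gollapudi et al. [7] derive their bound from the claim that one exchange can increase the volume of the greedy solution by a factor of at most $1+\sqrt k$. Their proof bounds the operator norm of the inverse of a unit triangular matrix by its largest eigenvalue (Claims 7 and 8 of the arXiv version), and this step is invalid. Greedy is QR factorization with column pivoting, for which Kahan's matrix [11] is the classical example of exponential growth; see also [8]. One such matrix refutes the exchange claim but not the coreset bound, since Greedy loses only $k^{O(k)}$ on any single part. We combine Kahan matrices on different machines so that their losses multiply. The gadget for Theorem 3.2 is block bidiagonal, as in Wright's examples of growth in Gaussian elimination [22].

In dimension $k$, the additional steps of Sum-Greedy are those of Wynn's design algorithm [23], whose single-machine guarantees are studied in [14]. Other design criteria based on elementary symmetric polynomials appear in [18]. For general monotone submodular objectives and arbitrary partitions, the ratio of GreeDi is only $\Theta(1/\sqrt k)$ [2].

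## 2 Preliminaries

### 2.1 Composable Coresets for Determinant Maximization

For a finite list $S$ of vectors in $\mathbb R^d$, let $\det(S)$ be the determinant of its Gram matrix. For a finite set $P$, let
$$\Delta_k(P)=\max_{S\subseteq P,\ |S|=k}\det(S),$$
with value $0$ if $|P|<k$. A *coreset map* assigns to every finite set of vectors $P$ a subset $c(P)\subseteq P$. Its *factor* is the least $\alpha$ such that
$$\Delta_k\Big(\bigcup_iP_i\Big)\le\alpha\,\Delta_k\Big(\bigcup_ic(P_i)\Big)$$
for every $d\ge k$ and every finite collection of parts $P_i\subset\mathbb R^d$.

At step $j=1,\dots,s$, the algorithm $\mathrm{Greedy}_s(P)$ picks a point $v_j\in P$ farthest from $\mathrm{span}(v_1,\dots,v_{j-1})$. It stops early if that distance is zero. All our results hold for every tie-breaking rule, and early stopping never occurs in our lower bounds. The following theorem collects the bounds of [15] and of [10, Theorem 1.4].

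**Theorem 2.1.** *(a) The factor of $\mathrm{Greedy}_k$ is at most $(2k\cdot 3^k)^{2k}$. (b) For each fixed $\beta\ge1$, every coreset map that returns at most $k^\beta$ points has factor at least $k^{k-o(k)}$.*

We use part (b) only for the range $q=\Omega(k)$ of Theorem 3.2.

### 2.2 Determinantal Point Processes

The $k$-DPP on a list $v_1,\dots,v_t$ draws a sublist $S$ of length $k$ with probability proportional to $\det(S)$. Write $Z_k(\lambda)$ for the $k$-th elementary symmetric polynomial of a vector $\lambda$. For a symmetric matrix $V$, write $Z_k(V)$ for its value at the eigenvalues of $V$. The Cauchy–Binet formula gives
$$Z_k\Big(\sum_l\pi_lv_lv_l^\top\Big)=\sum_{|S|=k}\det(S)\prod_{l\in S}\pi_l .\tag{1}$$
So the normalizing constant of the $k$-DPP is $Z_k(V)$ with $V=\sum_lv_lv_l^\top$.

For $V\succeq0$ of rank at least $k$, put $N_k(V)=\nabla Z_k(V)/Z_k(V)$. This matrix has the same eigenvectors as $V$. Its eigenvalues are
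$$n_i=Z_{k-1}(\lambda_{-i})/Z_k(\lambda)>0,$$
where $\lambda_{-i}$ is the spectrum $\lambda$ of $V$ with entry $i$ deleted. Since (1) is affine in each $\pi_l$,
$$Z_k(V+xx^\top)=Z_k(V)\big(1+x^\top N_k(V)x\big).\tag{2}$$

## 3 Main Results

We first determine the factor of Greedy. We then introduce Sum-Greedy, show that it makes the best use of a limited number of corrections, and analyze it with $3k$ points. The last subsection treats information gain. The proofs appear in the appendix in the same order.

### 3.1 The Loss of Greedy

Greedy never picks a point in the span of its earlier picks. Such a point may nevertheless be a combination of $j$ picks with coefficients as large as $2^j$. If these picks all lean slightly in a new direction, the discarded point extends about $2^j$ times as far in that direction. We give each of $k$ machines its own direction, and the squared losses multiply to about $\prod_{j\le k}4^j\approx2^{k^2}$. Conversely, we show that the $j$-th longest axis of an ellipsoid around the summaries needs to be stretched by only $O(2^j)$ to enclose all the data.

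**Theorem 3.1.** *For all $s\ge k\ge1$, the factor $\alpha$ of $\mathrm{Greedy}_s$ satisfies*
$$2^{k^2-5k}\le\alpha\le2^{k^2+4k}.$$
*The lower bound holds already with $k$ parts of $O(s)$ points each in $\mathbb R^s$.*

*Proof.* See Appendix A.1. ∎

Theorem 4 of [7] asserts that $\alpha\le(2k(1+\sqrt k))^{2k}$ for $s=k$. This is smaller than $2^{k^2-5k}$ for every $k\ge21$.

### 3.2 Repairing Greedy via the DPP Normalizer

Call a coreset map $c$ a *$q$-repair* if $|c(P)\setminus\mathrm{Greedy}_k(P)|\le q$ for every $P$. This includes adding $q$ points by any rule. It also includes any local search that starts from the greedy solution and makes at most $q$ exchanges.

Algorithm 1 is a $q$-repair. Each additional step takes the point most likely to appear in a DPP sample from the current list together with that point. Unlike distance to the span, this score detects large coefficients.

> **Algorithm 1: Sum-Greedy**
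>
> **Input:** a finite set $P$ and integers $k\ge1$, $q\ge0$.
>
> 1. Run $\mathrm{Greedy}_k(P)$, obtaining $v_1,\dots,v_r$ with $r=\min(k,\operatorname{rank}P)$. If $r=0$, return $\emptyset$.
> 2. For $t=r,\dots,r+q-1$, put $V_t=\sum_{l\le t}v_lv_l^\top$ and pick $v_{t+1}\in\arg\max_{x\in P}Z_r(V_t+xx^\top)$. Repetitions are allowed.
> 3. Return the set $\{v_1,\dots,v_{r+q}\}$.

The algorithm reads only the diagonal and at most $k+q$ columns of the kernel matrix. By (2), each additional step maximizes a quadratic form. This form is a multiple of the identity on the orthogonal complement of the picks, so for $q=O(k)$ a step costs $O(|P|k^2)+\mathrm{poly}(k)$ arithmetic operations.

**Theorem 3.2.** *For all sufficiently large $k$ and all $0\le q\le k$, the best factor of a $q$-repair is*
$$\exp\Big(\Theta\Big(\frac{k^2\ln(q+2)}{q+1}\Big)\Big),$$
*with absolute implied constants. Sum-Greedy attains the upper bound. For $1\le q\le k$, its factor is at most $(4ek)^k\,(4e(q+1))^{k^2/q}$.*

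*Proof.* See Appendix A.2. ∎

In particular, a local search that is stopped after $o(k)$ exchanges has factor $k^{\omega(k)}$, however the exchanges are chosen.

### 3.3 The Optimal Exponent with $3k$ Points

At $q=k$, Theorem 3.2 gives $O(k)^{2k}$, the guarantee known for local search. A finer analysis, based on the interlacing of polynomial roots, shows that another $k$ steps halve the exponent.

**Theorem 3.3.** *For every $k\ge1$, Sum-Greedy with $q=2k$ returns at most $3k$ points and has factor at most $(300\,k\ln(4k))^k$.*

*Proof.* See Appendix A.3. ∎

This is $k^{k+o(k)}$, which matches Theorem 2.1(b).

### 3.4 Information Gain of Gaussian Processes

Consider a Gaussian process with kernel $K$, observed with noise variance $\sigma^2$. The largest information gain from $k$ items of a set $A$ is
$$\gamma(A)=\max_{S\subseteq A,\ |S|=k}\tfrac12\ln\det(I+\sigma^{-2}K_S).$$
Repeatedly taking the item of largest posterior variance is the same as running Greedy on the kernel $I+\sigma^{-2}K$ [12]. For such a kernel, large coefficients amplify the noise. A point can therefore be hidden only if the items preferred to it are informative themselves.

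**Theorem 3.4.** *Let $s\ge k$. Partition a set $P$ of at least $k$ items arbitrarily, run $\mathrm{Greedy}_s$ with kernel $I+\sigma^{-2}K$ on each part, and let $C$ be the union of the outputs. Then*
$$\gamma(C)\ge\tfrac12\gamma(P)-\tfrac k4\ln(4ek).$$
*Conversely, for all $2\le m<k\le s$ there is an instance with $\max_xK_{xx}/\sigma^2=e^{O(m)}$ such that*
$$\gamma(P)=\Omega(km)\qquad\text{and}\qquad\gamma(C)\le\tfrac12\gamma(P)+O(k+m^2).$$

*Proof.* See Appendix A.4. ∎

With $m=\lceil\ln^2k\rceil$, both additive terms are $o(\gamma(P))$, so the constant $\frac12$ is exact. Taking $m$ to be a large multiple of $\ln k$ shows that the determinant loss of Greedy can exceed $k^{Ak}$, for any fixed $A$, at a signal-to-noise ratio polynomial in $k$. In contrast, Theorem 3.3 gives $\gamma(C)\ge\gamma(P)-O(k\ln k)$ for Sum-Greedy.

## 4 A Numerical Example

The basic effect can be checked by hand. Let $k=3$ and take
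$$v_1=(1000,0,0),\quad v_2=(-900,100,0),\quad v_3=(-900,-90,10),\quad x=(900,90,9).$$
Greedy picks $v_1,v_2,v_3$ without ties, at distances $1000$, $100$ and $10$. However,
$$x=3.249\,v_1+1.71\,v_2+0.9\,v_3 .$$
Exchanging $v_1$ for $x$ thus multiplies the volume by $3.249>1+\sqrt3$, contrary to Theorem 5 of [7].

In the first additional step of Sum-Greedy, each $v_j$ has score $v_j^\top V_3^{-1}v_j=1$. The score of $x$ is $3.249^2+1.71^2+0.9^2\approx14.3$, so the missing point is picked at once.

## 5 Conclusion

We have shown that greedy coresets for determinant maximization lose a factor of $2^{k^2\pm O(k)}$ in the worst case, and that keeping more greedy picks does not help. Reducing the loss to $k^{O(k)}$ takes a linear number of corrections. Greedy maximization of the DPP normalizer uses every budget $q\le k$ optimally, up to constants in the exponent, and reaches $k^{k+o(k)}$ with $3k$ points. For Gaussian information gain, Greedy retains a fraction $\frac12\pm o(1)$ in the worst case once the optimum is much larger than $k\log k$.

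## References

[1] N. Anari and T.-D. Vuong. From sampling to optimization on discrete domains with applications to determinant maximization. *COLT*, 2022.

[2] R. Barbosa, A. Ene, H. Nguyen and J. Ward. The power of randomization: distributed submodular maximization on massive datasets. *ICML*, 2015.

[3] A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

[4] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.*, 2011.

[5] A. Çivril and M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoret. Comput. Sci.*, 2009.

[6] A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

[7] S. Gollapudi, S. Mahabadi and V. Sivashankar. Composable coresets for determinant maximization: greedy is almost optimal. *NeurIPS*, 2023. Numbering follows arXiv:2309.15286.

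[8] M. Gu and S. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 1996.

[9] P. Indyk, S. Mahabadi, M. Mahdian and V. Mirrokni. Composable core-sets for diversity and coverage maximization. *PODS*, 2014.

[10] P. Indyk, S. Mahabadi, S. Oveis Gharan and A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. *SODA*, 2020.

[11] W. Kahan. Numerical linear algebra. *Canad. Math. Bull.*, 1966.

[12] T. Kathuria, A. Deshpande and P. Kohli. Batched Gaussian process bandit optimization via determinantal point processes. *NIPS*, 2016.

[13] A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.

[14] V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

[15] S. Mahabadi, P. Indyk, S. Oveis Gharan and A. Rezaei. Composable core-sets for determinant maximization: a simple near-optimal algorithm. *ICML*, 2019.

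[16] S. Mahabadi and T.-D. Vuong. Composable coresets for constrained determinant maximization and beyond. arXiv:2211.00289, 2022.

[17] M. Marcus and L. Lopes. Inequalities for symmetric functions and Hermitian matrices. *Canad. J. Math.*, 1957.

[18] Z. Mariet and S. Sra. Elementary symmetric polynomials for optimal experimental design. *NIPS*, 2017.

[19] B. Mirzasoleiman, A. Karbasi, R. Sarkar and A. Krause. Distributed submodular maximization: identifying representative elements in massive data. *NIPS*, 2013.

[20] A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.

[21] D. Wagner. Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.*, 2011.

[22] S. Wright. A collection of problems for which Gaussian elimination with partial pivoting is unstable. *SIAM J. Sci. Comput.*, 1993.

[23] H. Wynn. The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.*, 1970.

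## Appendix

When several parts are present, $P$ denotes their union and $C$ the union of their coresets. In the upper bounds we may assume $\Delta_k(C)>0$. Otherwise every greedy run stopped before $k$ picks, so $C$ spans $P$ and $\Delta_k(P)=0$. The standard basis vectors are written $\mathbf e_j$.

### A.1 The Loss of Greedy

The first two lemmas relate determinants to enclosing ellipsoids. For $W\succ0$, let $\omega_1\le\dots\le\omega_d$ be its eigenvalues. We call $W$ *$k$-flat* if $\omega_k=\dots=\omega_d$.

**Lemma A.1.** *For $W\succ0$ and any $x_1,\dots,x_k$,*
$$\omega_1\cdots\omega_k\,\det(x_1,\dots,x_k)\le\prod_{i=1}^kx_i^\top Wx_i .$$

*Proof.* Write the matrix with columns $x_i$ as $X=UR$, where $U$ has $k$ orthonormal columns. Then $\det(X^\top WX)=\det(X^\top X)\det(U^\top WU)$. Cauchy interlacing gives $\det(U^\top WU)\ge\omega_1\cdots\omega_k$. Hadamard's inequality bounds $\det(X^\top WX)$ by the product of its diagonal entries. ∎

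The next lemma is due to Nikolov [20]. We give a short proof through the DPP normalizer.

**Lemma A.2.** *If $\Delta_k(C)>0$, there is a $k$-flat $W$ with $v^\top Wv\le1$ for all $v\in C$ and $\omega_1\cdots\omega_k\ge e^{-k}/\Delta_k(C)$.*

*Proof.* Choose a probability vector $\pi$ on $C$ maximizing $Z_k(M)$, where $M=\sum_v\pi_vvv^\top$. By (1), $0<Z_k(M)\le\Delta_k(C)/k!$. Put $N=N_k(M)$. First-order optimality and Euler's identity give $v^\top Nv\le\operatorname{tr}(NM)=k$ for all $v\in C$.

The function $Z_k^{1/k}$ is concave on the nonnegative orthant [17] and homogeneous of degree one. Its tangent at the spectrum of $M$ therefore gives
$$Z_k(y)^{1/k}\le Z_k(M)^{1/k}\cdot\frac1k\sum_in_iy_i\qquad(y\ge0).$$
Set $y_i=1/n_i$ for the $k$ smallest $n_i$, and $y_i=0$ otherwise. It follows that the product of these $n_i$ is at least $1/Z_k(M)$.

Hence the $k$ smallest eigenvalues of $N/k$ have product at least $k!/(k^k\Delta_k(C))\ge e^{-k}/\Delta_k(C)$. Obtain $W$ from $N/k$ by lowering all other eigenvalues to the $k$-th smallest. ∎

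For this $W$, the two lemmas give
$$x^\top Wx\le R\ \text{ for all }x\in P\quad\Longrightarrow\quad\Delta_k(P)\le(eR)^k\Delta_k(C).\tag{3}$$

Now consider one run of $\mathrm{Greedy}_s$. Let $u_j$ be the component of $v_j$ orthogonal to the earlier picks, and let $h_j=\|u_j\|$. Then $h_1\ge h_2\ge\cdots$. After an early stop, set $v_j=u_j=0$. By the greedy rule, every point $x$ of the part can be written, for each $j\le s$, as
$$x=\sum_{i<j}\ell_iu_i+z,\qquad|\ell_i|\le1,\quad z\perp u_1,\dots,u_{j-1},\quad\|z\|\le h_j.\tag{4}$$

The next lemma is a weighted form of the exponential estimates in [4, 15]. The weights let us avoid a further factor of $k^k$ in Theorem 3.1.

**Lemma A.3.** *For $j\le s$, every subspace $H$ of dimension $j-1$, and every point $x$ of the part,*
$$\operatorname{dist}(x,H)\le\frac32\sum_{l=1}^j2^{j-l}\operatorname{dist}(v_l,H).$$

*Proof.* Put $a_i=\operatorname{dist}(u_i,H)$ and $A_i=a_1+\dots+a_i$. Let $B=\sum_{l\le j}2^{j-l}\operatorname{dist}(v_l,H)$.

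Applying (4) to $v_i$ gives $a_i\le\operatorname{dist}(v_i,H)+A_{i-1}$. Thus $A_i\le2A_{i-1}+\operatorname{dist}(v_i,H)$, and so $A_j\le B$ and $A_{j-1}\le B/2$.

If $h_j>0$, the span of $u_1,\dots,u_j$ contains a unit vector $\nu\perp H$. Then
$$1=\sum_{i\le j}\frac{\langle\nu,u_i\rangle^2}{h_i^2}\le\frac{A_j^2}{h_j^2}.$$
So $h_j\le A_j$ in all cases. Finally, (4) gives $\operatorname{dist}(x,H)\le A_{j-1}+h_j\le\frac32B$. ∎

The last lemma lets us prescribe the greedy picks.

**Lemma A.4.** *Let $p_1,\dots,p_m\in\mathbb R^d$. Suppose that coordinate $j$ of $p_j$ equals $1$, its earlier coordinates have absolute value less than $1$, and its coordinates $j+1,\dots,m$ vanish. Let $X\subset\mathrm{span}(p_1,\dots,p_m)$ be a finite set of vectors whose first $m$ coordinates have absolute value less than $1$. Put $D=\mathrm{diag}(\theta,\theta^2,\dots,\theta^d)$. For all sufficiently small $\theta>0$ and all $0<\eta\le\theta^d$, Greedy on*
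$$\{Dp_1,\dots,Dp_m\}\ \cup\ DX\ \cup\ \{\eta D\mathbf e_1,\dots,\eta D\mathbf e_d\}$$
*first picks $Dp_1,\dots,Dp_m$. Its next $d-m$ picks all come from the last set, whose members we call fillers.*

*Proof.* Suppose the first $j-1<m$ picks are as claimed. They vanish in coordinate $j$, so $Dp_j$ is at distance at least $\theta^j$ from their span.

Let $z\in X\cup\{p_{j+1},\dots,p_m\}$. By triangularity, subtracting a combination of $p_1,\dots,p_{j-1}$ clears the first $j-1$ coordinates of $z$ and leaves $z_j$ unchanged. The combination does not depend on $\theta$. So the distance of $Dz$ from the span is at most $|z_j|\theta^j+O(\theta^{j+1})<\theta^j$. The fillers have length less than $\theta^j$. Hence $Dp_j$ is picked next.

After $m$ picks, every point of $DX$ is at distance zero. The fillers span $\mathbb R^d$, so one of them is at positive distance until $d$ points have been picked. ∎

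**Proof of Theorem 3.1.** *Upper bound.* Take $W$ from Lemma A.2. Let $H_j$ be the span of its first $j$ eigenvectors, and put $\delta_j=\omega_j-\omega_{j-1}\ge0$ with $\omega_0=0$. Since $W$ is $k$-flat,
$$z^\top Wz=\sum_{j=1}^k\delta_j\operatorname{dist}(z,H_{j-1})^2.$$
Define $W'$ by
$$z^\top W'z=\sum_{j=1}^k4^{-j}\delta_j\operatorname{dist}(z,H_{j-1})^2 .$$
For $i\le k$, its $i$-th smallest eigenvalue is $\sum_{j\le i}4^{-j}\delta_j\ge4^{-i}\omega_i$.

Let $x\in P$, and let $v_1,\dots,v_k$ be the first picks in its part. Lemma A.3 gives, for each $j\le k$,
$$2^{-j}\operatorname{dist}(x,H_{j-1})\le\frac32\sum_{l=1}^k2^{-l}\operatorname{dist}(v_l,H_{j-1}).$$
Take the Euclidean norm over $j$ with weights $\delta_j$. By the triangle inequality,
$$\sqrt{x^\top W'x}\le\frac32\sum_{l=1}^k2^{-l}\sqrt{v_l^\top Wv_l}\le\frac32 .$$
Lemma A.1, applied to $W'$, now yields
$$\Delta_k(P)\le(9/4)^k\,2^{k(k+1)}\,e^k\,\Delta_k(C)\le2^{k^2+4k}\Delta_k(C).$$

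*Lower bound.* The claim is trivial for $k\le5$, so assume $k>5$. Let $d=s$ and $0<\beta<1$. For $1\le j<i\le k$, define
$$p_{ij}=\mathbf e_j-\beta\sum_{l<j}\mathbf e_l+\mathbf e_i .$$
Summing a geometric series shows that
$$x_i:=\sum_{j<i}\beta(1+\beta)^{i-1-j}p_{ij}=\beta\sum_{l<i}\mathbf e_l+\big((1+\beta)^{i-1}-1\big)\mathbf e_i.\tag{5}$$
For $i\ge2$, let $P_i$ be the set of Lemma A.4 built from $p_{i1},\dots,p_{i,i-1}$ and $X=\{x_i\}$. Let $P_1$ be built from the single vector $\mathbf e_1$ and $X=\emptyset$. Fix one $\theta$ that is small enough for all parts.

The union $C$ consists of $D\mathbf e_1$, the vectors $Dp_{ij}$, and fillers. Let $\eta\to0$, so that every determinant involving a filler tends to zero. All other vectors lie in $\mathbb R^k$, where $D$ multiplies every Gram determinant of $k$ vectors by the same number. We may therefore drop $D$.

The vectors $\mathbf e_1,x_2,\dots,x_k$ form a triangular matrix, so
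$$\Delta_k(P)\ge\prod_{n=1}^{k-1}\big((1+\beta)^n-1\big)^2.$$
To bound $\Delta_k(C)$, apply the map $\mathbf e_l\mapsto\mathbf e_l-\mathbf e_{l-1}$, with $\mathbf e_0=0$. It has determinant one, fixes $\mathbf e_1$, and sends $p_{ij}$ to
$$\mathbf e_j-(1+\beta)\mathbf e_{j-1}+\mathbf e_i-\mathbf e_{i-1}.$$
This vector has squared length at most $7$, so Hadamard's inequality gives $\Delta_k(C)\le7^k$.

Finally let $\beta\to1$. Since $\prod_{n\ge1}(1-2^{-n})>1/4$, we obtain
$$\alpha\ge2^{k(k-1)-4}\,7^{-k}\ge2^{k^2-5k}.\qquad∎$$

### A.2 Repairing Greedy via the DPP Normalizer

We first show that a point with a small Sum-Greedy score cannot lie far outside the ellipsoid.

**Lemma A.5.** *Let $W$ be $k$-flat with $v_l^\top Wv_l\le1$ for $l\le t$. Let $V=\sum_{l\le t}v_lv_l^\top\ne0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Put $\tau=\sum_{i\ge k}\lambda_i$ and $r=\min(k,\operatorname{rank}V)$.*

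*(a) We have $\tau\|W\|\le t$.*

*(b) If $r=k$, or if $x$ is in the range of $V$, then $x^\top Wx\le2t\,x^\top N_r(V)x$.*

*Proof.* Flatness gives $W\succeq\|W\|\,\Pi$ for an orthogonal projection $\Pi$ of rank $d-k+1$. By Ky Fan's principle, $t\ge\operatorname{tr}(WV)\ge\|W\|\tau$. This proves (a).

Suppose $r=k$. Then
$$\|W^{1/2}(V+\tau I)W^{1/2}\|\le\operatorname{tr}(WV)+\tau\|W\|\le2t,$$
so $W\preceq2t(V+\tau I)^{-1}$. For a nonnegative nonincreasing vector $\mu$ we have $Z_k(\mu)\le Z_{k-1}(\mu)\sum_{j\ge k}\mu_j$, as in [6], because the largest index of a $k$-set is at least $k$. Therefore
$$\frac1{n_i}=\lambda_i+\frac{Z_k(\lambda_{-i})}{Z_{k-1}(\lambda_{-i})}\le\lambda_i+\tau .$$
This says $(V+\tau I)^{-1}\preceq N_k(V)$, which proves (b) in this case.

If $r<k$, then $N_r(V)$ agrees with the pseudoinverse $V^+$ on the range of $V$. For $x$ in that range, $xx^\top\preceq(x^\top V^+x)V$. Taking the trace against $W$ finishes the proof. ∎

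Next we bound how much $q$ exchanges can improve the greedy solution.

**Lemma A.6.** *Let $G$ consist of the first $r$ greedy picks in a part, with $h_r>0$. Every $r$-subset $S$ of the part satisfies $\det(S)\le r^r\det(G)$. If moreover $|S\setminus G|\le q$ with $q\ge1$, then*
$$\det(S)\le(e(q+1))^r\det(G).$$

*Proof.* Fix $\rho\ge1$. Let $W$ have eigenvalue $\rho^j/h_j^2$ on $u_j$ for $j<r$, and eigenvalue $\rho^r/h_r^2$ on the orthogonal complement of these vectors. Its $r$ smallest eigenvalues have product $\rho^{1+\dots+r}/\det(G)$. By (4),
$$v_j^\top Wv_j\le\sum_{l\le j}\rho^l\qquad\text{and}\qquad x^\top Wx\le\sum_{l\le r}\rho^l$$
for all $j\le r$ and all $x$ in the part. With $\rho=1$, Lemma A.1 gives the first claim.

With $\rho=1+1/q$, the two sums are at most $(q+1)\rho^j$ and $(q+1)\rho^r$. Hence
$$\prod_{x\in S}x^\top Wx\le(q+1)^r\rho^{1+\dots+r}\rho^{qr}.$$
Lemma A.1 and $\rho^q\le e$ give the second claim. ∎

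For a run of Sum-Greedy, write $\Phi_t=Z_r(V_t)$, and let $g_t$ be the maximum of $x^\top N_r(V_t)x$ over the part. By (1) and (2),
$$\Phi_r=\det(G),\qquad\Phi_{t+1}=(1+g_t)\Phi_t .$$
Lemma A.5(b) and (3) give the following. If every part of positive rank has a step $t\le T$ with $g_t\le g$, then
$$\Delta_k(P)\le(2eTg)^k\Delta_k(C).\tag{6}$$

**Proof of Theorem 3.2.** *Upper bound.* The case $q=0$ is Theorem 3.1. Let $1\le q\le k$ and fix a part. An $r$-element sublist of $v_1,\dots,v_{r+q}$ either repeats a vector, and has determinant zero, or is a set with at most $q$ points outside $G$. By (1) and Lemma A.6,
$$\prod_{t=r}^{r+q-1}(1+g_t)=\frac{\Phi_{r+q}}{\Phi_r}\le\binom{r+q}{r}(e(q+1))^r\le(4e(q+1))^k .$$
So some $t\le2k$ has $g_t\le(4e(q+1))^{k/q}$, and (6) gives the stated factor. Its logarithm is $O(k^2\ln(q+2)/(q+1))$, because $\ln(q+2)/(q+1)$ is decreasing and $q\le k$.

*Lower bound.* Fix a $q$-repair $c$. Let $Q$ be the least power of two that is at least $\max(16,2q)$, so that $q+2\le Q\le16(q+1)$. If $Q>k/256$, the required bound is $\exp(\Omega(k\ln k))$. It follows from Theorem 2.1(b), since $c$ returns at most $2k$ points. Assume from now on that $Q\le k/256$.

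We first build a part that hides $Q$ points. Work in $\mathbb R^k$. Let $L$ be the largest even integer not exceeding $k/(2Q)$, so $L\ge k/(4Q)$. Put
$$m=LQ\le k/2,\qquad J=\{m+1,\dots,k\},\qquad a=(Q/4)^{L/2}.$$
Let $\mathsf H$ be the $Q\times Q$ Sylvester–Hadamard matrix, which has entries $\pm1$ and satisfies $\mathsf H^2=QI$. For $1\le t\le L$, let $E_t$ be the $Q\times k$ matrix with rows $\mathbf e_{(t-1)Q+1},\dots,\mathbf e_{tQ}$. For a set $A=\{i_1<\dots<i_Q\}\subseteq J$, let $E_0$ have rows $\mathbf e_{i_1},\dots,\mathbf e_{i_Q}$.

Let $p_1,\dots,p_m$ be the rows of $E_t-\frac12\mathsf HE_{t-1}$ for $t=1,\dots,L$, in order. The sum
$$\sum_{t=1}^L(\mathsf H/2)^{L-t}\big(E_t-\tfrac12\mathsf HE_{t-1}\big)=E_L-aE_0$$
telescopes. So the span of the $p_j$ contains the $Q$ vectors
$$x_{A,i_l}=\tfrac12\big(\mathbf e_{m-Q+l}-a\,\mathbf e_{i_l}\big),\qquad l=1,\dots,Q .$$
Lemma A.4 applies, with $X$ the set of these vectors. Call the resulting part $P_A$, using the same $\theta$ and $\eta$ for all $A$. Greedy picks no point of $DX$, so $c(P_A)$ contains at most $q\le Q/2$ of them.

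We next choose parts on which $c$ misses the useful point. Draw a uniform $(Q-1)$-subset $B\subset J$ and a uniform $i\in J\setminus B$. Given the set $B+i:=B\cup\{i\}$, the element $i$ is uniform in it. Hence $Dx_{B+i,i}\notin c(P_{B+i})$ with probability at least $\frac12$. We can therefore fix $B$ so that
$$I=\{i\in J\setminus B:\ Dx_{B+i,i}\notin c(P_{B+i})\}$$
has size at least $(|J|-Q)/2\ge k/4-Q/2$. The instance consists of the parts $P_{B+i}$ for $i\in I$, together with the part $\{D\mathbf e_1,\dots,D\mathbf e_k\}$.

As before, we drop $D$ when comparing determinants. The vectors $x_{B+i,i}$ for $i\in I$ and $\mathbf e_j$ for $j\notin I$ show that
$$\Delta_k(P)\ge(a/2)^{2|I|}.$$
Every vector of $C$ is some $p_j$, a basis vector, a filler, or some $x_{B+i,b}$ with $b\in B$. After the coordinates in $B$ are divided by $a$, each of these has squared length at most $1+Q/4$. By Hadamard's inequality,
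$$\Delta_k(C)\le a^{2Q}(1+Q/4)^k .$$
The factor of $c$ is therefore at least $a^{2|I|-2Q}(4+Q)^{-k}$.

We have $2|I|-2Q\ge k/2-3Q\ge k/4$. Since $Q\ge16$, we also have $\ln a\ge k\ln Q/(16Q)$ and $4+Q\le Q^2$. So the logarithm of the factor is at least
$$\frac{k^2\ln Q}{64Q}-2k\ln Q\ \ge\ \frac{k^2\ln Q}{128Q}\ \ge\ \frac{k^2\ln(q+2)}{2048(q+1)}.\qquad∎$$

### A.3 The Optimal Exponent with $3k$ Points

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. We use two standard facts from [21].

- Differentiating a stable polynomial, or fixing one of its variables at a real value, gives a polynomial that is stable or zero.
- If every real linear combination of two real univariate polynomials is real-rooted or zero, then their roots weakly interlace. This is the Hermite–Kakeya–Obreschkoff theorem.

Fix a part and a run of Sum-Greedy on it with $r\ge1$. Let $S^*$ be an $r$-subset of the part with the largest determinant $\Delta$, and put $A=\sum_{x\in S^*}xx^\top$.

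**Lemma A.7.** *For each $t\ge r$ there are $\mu_{t,1}\ge\dots\ge\mu_{t,r}>0$ such that*
$$Z_r(V_t+zA)=\Phi_t\prod_{i=1}^r(1+z\mu_{t,i}).$$
*They satisfy*
$$\prod_i\mu_{t,i}=\frac{\Delta}{\Phi_t},\qquad\sum_i\mu_{t,i}\le rg_t,\qquad\mu_{t+1,i}\ge\mu_{t,i+1}\quad(i<r).$$

*Proof.* Put $f_t(z)=Z_r(V_t+zA)$ and $v=v_{t+1}$. The polynomial $\det(wI+V_t+zA+yvv^\top)$ is stable in $(w,z,y)$, because a complex symmetric matrix with positive definite imaginary part is nonsingular. Differentiate it $d-r$ times in $w$ and set $w=0$. This shows that
$$Z_r(V_t+zA+yvv^\top)=f_t(z)+y\big(f_{t+1}(z)-f_t(z)\big)$$
is stable. Fixing a real $y$, or differentiating in $y$, shows that every real combination of $f_t$ and $f_{t+1}$ is real-rooted or zero. So both are real-rooted, and their roots interlace.

Each $f_t$ has degree $r$, has leading coefficient $Z_r(A)=\Delta$, and is positive on $[0,\infty)$. This gives the factorization, the product formula and the last inequality. Finally,
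$$\sum_i\mu_{t,i}=f_t'(0)/f_t(0)=\operatorname{tr}(N_r(V_t)A)\le rg_t.\qquad∎$$

**Lemma A.8.** *After $r$ additional steps, $\Delta\le(e\ln(4r))^r\,\Phi_{2r}$.*

*Proof.* Write $\mu_i=\mu_{r,i}$ and $b_j=1+\frac1r\sum_{i\ge j}\mu_i$, with $b_{r+1}=1$. Iterating the interlacing inequality gives $\mu_{r+j-1,i}\ge\mu_{i+j-1}$, so $b_j\le1+g_{r+j-1}$ for $j\le r$. Put $\Gamma=\sum_{j\le r}\ln b_j$. By (1) and the first claim of Lemma A.6,
$$e^\Gamma\le\frac{\Phi_{2r}}{\Phi_r}\le\binom{2r}rr^r\le(4r)^r .$$

Let $\xi_j=\ln(b_j/b_{j+1})\ge0$. Then $\sum_jj\xi_j=\Gamma$, and
$$\mu_j=r(b_j-b_{j+1})=rb_j(1-e^{-\xi_j})\le rb_j\xi_j .$$
The AM–GM inequality now gives
$$\frac\Delta{\Phi_r}=\prod_j\mu_j\le e^\Gamma\,\frac{r^r}{r!}\prod_j(j\xi_j)\le e^\Gamma\Big(\frac{e\Gamma}r\Big)^r\le\frac{\Phi_{2r}}{\Phi_r}\,(e\ln(4r))^r.\qquad∎$$

**Proof of Theorem 3.3.** Each run makes $2k\ge2r$ additional steps. By (1) and Lemma A.8,
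$$\prod_{t=2r}^{3r-1}(1+g_t)=\frac{\Phi_{3r}}{\Phi_{2r}}\le\binom{3r}r\frac{\Delta}{\Phi_{2r}}\le\Big(\frac{27e}4\ln(4r)\Big)^r .$$
So each part of positive rank has a step $t\le3k$ with $g_t\le\frac{27e}4\ln(4k)$. By (6), the factor is at most $(\frac{81}2e^2k\ln(4k))^k$. Since $\frac{81}2e^2<300$, the theorem follows. ∎

### A.4 Information Gain of Gaussian Processes

Write $K_{xy}/\sigma^2=\langle\phi_x,\phi_y\rangle$. Give each item $x$ its own unit *noise vector* $\varepsilon_x$, orthogonal to all features and to all other noise vectors. The vectors $\tilde x=\phi_x+\varepsilon_x$ have Gram matrix $I+\sigma^{-2}K$, so $\gamma=\frac12\ln\Delta_k$ for these vectors.

**Proof of Theorem 3.4.** *The guarantee.* The vectors $\tilde x$ are linearly independent, so $C$ has at least $k$ items. Put $h=\Delta_k(C)^{1/(2k)}\ge1$, and take $W$ from Lemma A.2.

Let $x\in P\setminus C$. Its part has at least $k$ picks $v_1,\dots,v_k$. Since $h_k^{2k}\le\prod_{j\le k}h_j^2\le\Delta_k(C)$, we have $h_k\le h$. Hence
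$$\tilde x=\sum_{j\le k}c_j\tilde v_j+z\qquad\text{with }\|z\|\le h .$$
The coordinate of $z$ along $\varepsilon_{v_j}$ is $-c_j$. So $\sum_jc_j^2\le h^2$, and $\sum_j|c_j|\le h\sqrt k$.

The Gram matrix of these picks is at least $I$, so Lemma A.5(a) gives $\|W\|\le k$. Therefore
$$\sqrt{\tilde x^\top W\tilde x}\le\sum_j|c_j|+\sqrt k\,\|z\|\le2h\sqrt k .$$
The same bound holds trivially on $C$. By (3),
$$\Delta_k(P)\le(4ekh^2)^k\Delta_k(C)=(4ek)^k\Delta_k(C)^2 .$$
Taking logarithms proves the first claim.

*Tightness.* Put $a=(3/2)^m-1>1$ and $D_j=4^{m-j+1}a^2$ for $j\le m$. Take orthonormal vectors $\mathbf e_1,\dots,\mathbf e_m$, $\mathbf f_1,\dots,\mathbf f_k$ and $\mathbf g_1,\dots,\mathbf g_s$. For $i\le k$ and $j\le m$, define
$$p_{ij}=D_j\mathbf e_j-\tfrac12\sum_{l<j}D_l\mathbf e_l+a\,\mathbf f_i .$$
As in (5), for $j\le m+1$,
$$y_{ij}:=\sum_{l<j}\tfrac12(3/2)^{j-1-l}p_{il}=\tfrac12\sum_{l<j}D_l\mathbf e_l+a\big((3/2)^{j-1}-1\big)\mathbf f_i .$$
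The coefficients of this combination are nonnegative and sum to at most $a$.

Part $i$ consists of items with features $p_{i1},\dots,p_{im}$, one item with feature $x_i=y_{i,m+1}$, and $s$ fillers with features $2a\mathbf g_1,\dots,2a\mathbf g_s$. All features have squared length $e^{O(m)}$. We refer to items by their features.

Suppose Greedy has picked $p_{i1},\dots,p_{i,j-1}$, where $j\le m$. Then $p_{ij}$ is at distance at least $D_j$ from the span of the picks. For $p_{il}$ with $l>j$, add the combination defining $y_{ij}$. For $x_i$, subtract it. In both cases the first $j-1$ coordinates are cleared. Counting the $\mathbf e$, $\mathbf f$ and noise coordinates in turn, the remainder has squared length at most
$$\Big(\frac14+\frac1{15}\Big)D_j^2+4a^4+(1+a^2)<D_j^2,$$
because $D_j^2\ge16a^4$. A filler has squared length $1+4a^2<D_j^2$, including its noise. So Greedy picks $p_{ij}$.

After these $m$ picks, $x_i$ is at squared distance at most $1+a^2$ from their span. Every unpicked filler stays at squared distance $1+4a^2$. So all remaining picks are fillers, and no $x_i$ belongs to $C$.

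The feature $x_i$ has the component $a^2\mathbf f_i$, so the Gram matrix of $x_1,\dots,x_k$ is at least $a^4I$. Thus
$$\gamma(P)\ge2k\ln a=\Omega(km).$$
To bound $\gamma(C)$, let $W$ equal $D_1^{-2}I$ on $\mathrm{span}(\mathbf e_1,\dots,\mathbf e_m)$ and $a^{-2}I$ on its orthogonal complement. Every item $v\in C$ satisfies $\tilde v^\top W\tilde v\le5$. Lemma A.1 gives $\Delta_k(C)\le5^kD_1^{2m}a^{2(k-m)}$. Since $\ln D_1=O(m)$,
$$\gamma(C)\le k\ln a+O(k+m^2)\le\tfrac12\gamma(P)+O(k+m^2).\qquad∎$$
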